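# The Exact VC Dimension of Principal Component Analysis in the Middle Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The set system of principal component analysis consists of the bands around the $k$-dimensional affine subspaces of $\mathbb R^d$. Akama, Irie, Kawamura and Uwano determined its VC dimension up to a factor $8.740\ldots$. We prove that it is exactly $d(d+3)/2$ when $d$ is large and $|k-d/2|\le cd$, where $c>0$ is a small absolute constant. In this range the VC dimension does not depend on $k$. It equals that of all ellipsoids, although a band has only about half as many parameters as an ellipsoid. The proof uses a Toeplitz matrix that produces every sign sequence from a fixed half of its columns and one further column.

**Keywords** VC dimension · Principal component analysis · Sign sequences · Toeplitz matrices

## 1 Introduction

Principal component analysis (PCA) fits a $k$-dimensional affine subspace $H$ to data in $\mathbb R^d$ by least squares. In statistical learning theory, distribution-free estimates of its error depend on the VC dimension of the sublevel sets of the loss $\operatorname{dist}(\cdot,H)^2$.

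**Definition 1.1** A class $\mathcal C$ of sets *shatters* $X$ if every subset of $X$ has the form $X\cap C$ with $C\in\mathcal C$. The supremum of the sizes of the finite shattered sets is $\operatorname{VCdim}(\mathcal C)$.

**Definition 1.2** For $0\le k<d$, let $\mathcal C_k^d$ consist of the *bands* $\{z\in\mathbb R^d:\operatorname{dist}(z,H)\le\rho\}$, where $H$ is a $k$-dimensional affine subspace and $\rho\ge0$.

A band has $(k+1)(d-k)+1$ parameters. Akama, Irie, Kawamura and Uwano [2] proved

$$(k+1)(d-k+1)\le \operatorname{VCdim}(\mathcal C_k^d)\le(8.740\ldots)(k+1)(d-k+1).\tag{1}$$

They also recorded the exact values $d+1$ for $\mathcal C_0^d$ and $5$ for $\mathcal C_1^2$. Later, Akama and Irie [1] showed that ellipsoids have VC dimension $d(d+3)/2$. Since bands are limits of ellipsoids, no lower bound for bands can exceed this number. For $k$ near $d/2$, the lower bound in (1) is about half of it. We close this gap.

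**Theorem 1.3** *There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$ and $|k-d/2|\le cd$,*

$$\operatorname{VCdim}(\mathcal C_k^d)=\frac{d(d+3)}2 .$$

A factor of two between capacity and number of parameters is familiar from Cover's theorem on typical labelings [4], and from the sign-rank bound of Alon, Frankl and Rödl [3]. For Theorem 1.3 we must exceed that factor for every labeling. We also cannot lose a single dimension of the space of quadrics.

In Sect. 2 we translate the problem into one about a matrix and its two Gram matrices, and pass to a limit containing many coordinate subspaces. This is in the spirit of toric degenerations [8]. Section 3 gives two tools for realizing sign sequences. The first is modeled on Lawrence oriented matroids and their "travels" [5, 7]. The second uses polynomial multiplication by evaluation and interpolation [9].

Section 4 proves the lower bound. The gain beyond the factor two comes from the fact that selecting one of $2^\ell$ coordinates encodes $\ell$ bits, as in lower bounds for sparse classifiers [6]. Section 5 contains the short upper bound, and Sect. 6 discusses the constants in (1).

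Throughout, sign sequences have entries in $\{+,-\}$. For a subset $S$ of the coordinates, $\mathbb R^S$ is the space of vectors supported on $S$, and $\mathbf e_f$ denotes a unit coordinate vector.

## 2 A Degeneration of Bands

Let $B=(b\mid A)$ be a $(d-k)\times(k+1)$ matrix, with $b$ as column $0$. We call its $d+1$ rows and columns *lines*, and those other than column $0$ *proper*. Let $E$ be the set of the $d(d+1)/2$ unordered pairs of lines. A row–column pair is an *entry*, and any other pair is a *product*.

Define $\Phi(B)\in\mathbb R^E$ as follows. At an entry it is the value of that entry. At two columns it is their inner product. At two rows it is the inner product of the corresponding rows of $A$.

Let $N(B)\in\mathbb R^d$ list the squared norms of the rows and columns of $A$. Call $B$ *connected* if the nonzero entries of $A$ form a connected bipartite graph on the proper lines. A linear form on $\mathbb R^E$ is *local* (at $a$) if it involves only pairs containing one proper line $a$.

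**Lemma 2.1** *Let $\nu\in\mathbb R_{>0}^d$. If $m$ local forms realize all $2^m$ sign sequences on*
$$\{\Phi(B):B\text{ connected},\ N(B)=\nu\},$$
*then $\operatorname{VCdim}(\mathcal C_k^d)\ge m+d$.*

*Proof* Choose one $B$ for each sign sequence. For $t>0$ put
$$G=(-tB\mid I),\qquad P=G^\top(I+t^2AA^\top)^{-1}G .$$
Index $P$ by the lines, and the coordinates of $\mathbb R^d$ by the proper lines. For $\tau\in\mathbb R$, the subspace $H=\{z:G(\tau,z)=0\}$ has dimension $k$, and
$$\operatorname{dist}(z,H)^2=(\tau,z)^\top P(\tau,z).$$

Divide $P_{aa'}$ by $-t$, $t^2$ or $-t^2$, according as $\{a,a'\}$ is an entry, two columns or two rows. Call the result $\Phi_t(B)$. Let $N_t(B)$ have coordinates $t^{-2}P_{aa}$ at proper columns and $t^{-2}(1-P_{aa})$ at rows. These maps extend smoothly to $t=0$, where they equal $\Phi$ and $N$.

The proper part of $P$ is a projection of rank $d-k$. Hence $N_t$ takes values in the hyperplane on which the row coordinates and the column coordinates have equal sums. At a connected $B$, the map $A\mapsto N(B)$ is a submersion into this hyperplane, because the incidence matrix of a connected bipartite graph has corank one.

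We can therefore fix a small $t$ and perturb our finitely many matrices so that $N_t(B)=\nu$, the map $N_t$ is a submersion there, and the forms keep their signs at $\Phi_t(B)$. For proper $a$, the number $\pi_a=P_{aa}>0$ is now the same for all these matrices. Each form reads $\sum_{a'\ne a}\lambda_{a'}P_{aa'}$ for some proper $a$. After a small change of the form, $\lambda_0\ne0$.

Put $z_a=\mathbf e_a/\sqrt{\pi_a}$. For $\tau=0$, the map
$$(A,\rho^2)\longmapsto\bigl(\operatorname{dist}(z_a,H)^2-\rho^2\bigr)_a$$
vanishes at each chosen matrix when $\rho=1$. It is a submersion into $\mathbb R^d$ there, since the image of its differential contains $\{\xi:\sum\pi_a\xi_a=0\}$ and $(1,\dots,1)$. For small $\tau>0$, a change of size $O(\tau)$ thus gives its coordinates any prescribed values $\pm\tau^2$.

To a form local at $a$, associate the point $z'=-z_a+\tau h$, where $h_a=0$ and $h_{a'}=2\lambda_{a'}/\lambda_0$ otherwise. Then
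$$\operatorname{dist}(z',H)^2-\rho^2=-\frac{4\tau}{\lambda_0\sqrt{\pi_a}}\sum_{a'\neq a}\lambda_{a'}P_{aa'}+O(\tau^2).$$
For small $\tau$, these $m$ points and the $d$ points $z_a$ are shattered. □

Our goal is to find $|E|$ such forms. Let $n$ be a large odd integer with $n\le\min(k,d-k)$ and $d+1\le3n$. Choose $n$ rows and $n$ proper columns, call them *principal*, and index each of the two sets by *positions* in $\mathbb Z_n$. The other $\alpha=d+1-2n$ lines are *auxiliary* and receive distinct positions in $\mathbb Z_n$.

The *length* of a pair is the cyclic distance between its two positions. The *displacement* $x\in(-n/2,n/2)$ of an entry is its row position minus its column position. Put $w(x)=x^2$ for $|x|\le1$, and $w(x)=x^2-x/10$ otherwise. We substitute
$$B_v=\varepsilon^{\,w(x)+j}\,y_v ,$$
where the entry $v$ has displacement $x$ and contains $j$ auxiliary lines.

A product of length $D$ now has the following terms of lowest order in $\varepsilon$.

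- If $D=0$, there is one term, and both factors have displacement $0$.
- If $D=1$, there are two terms, each with factors of displacements $0$ and $\pm1$.
- If $D\ge2$, there is one term, with factors of displacements $\lceil D/2\rceil$ and $-\lfloor D/2\rfloor$.

In each case the two factors share a principal line, and every other exponent is larger by at least $1/5$. To see this, note that the displacements in any term satisfy $|x-x'|\in\{D,n-D\}$, and that
$$w(x)+w(x')=\tfrac12(x-x')^2+\tfrac12(x+x')^2-\tfrac1{10}(x+x'),$$
with a correction $\pm1/10$ for each argument equal to $\pm1$. A shared auxiliary line adds $2$ to the exponent.

Entries of length at most $1$ and products of length at most $3$ are *near*. All other pairs are *far*. Let $\Gamma$ be the graph whose vertices are the far entries and whose edges are the far products, each joining the two factors of its leading term. Its degrees are at most $8$. Adjacent entries have displacements of opposite signs, and their lengths differ by at most $1$.

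Entries of length greater than $n/4+1$ are isolated in $\Gamma$, and we call them *free*. The *distance* between two far pairs is the distance in $\Gamma$ between their vertex sets.

Give the far products distinct *priorities* $\eta_e\in(1/20,1/10)$, to be ordered in Sect. 4. Put $\eta_e=1/15$ for products of length $2$ or $3$. Divide each coordinate of $\Phi(B)$ by its leading power of $\varepsilon$, and each product $e$ of length at least $2$ by a further $\varepsilon^{\eta_e}$. Call the result $\Psi_\varepsilon(y)$. For bounded $y$, such a product becomes
$$\varepsilon^{-\eta_e}y_uy_v+o(1),\tag{2}$$
where $u,v$ are the factors of its leading term.

A bounded family $y(\varepsilon)$ is *admissible* if its entries of length $0$ are $\pm1$ and its principal entries satisfy $|y_{s,s+1}|=|y_{s+1,s}|$. Let $Z\subseteq\mathbb R^E$ be the closure of the set of limits of $\Psi_\varepsilon(y(\varepsilon))$, as $\varepsilon\to0$, over admissible families.

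**Lemma 2.2** *If $|E|$ local forms realize all sign sequences on $Z$, then $\operatorname{VCdim}(\mathcal C_k^d)\ge d(d+3)/2$.*

*Proof* Let $\nu(\varepsilon)$ be the value of $N(B)$ when $y$ is $1$ at the entries of length $0$ and vanishes elsewhere. We claim that an admissible family can be changed by $O(\varepsilon)$ so that $B$ is connected and $N(B)=\nu(\varepsilon)$. Such a change does not affect the limit of $\Psi_\varepsilon$. Since rescaling coordinates preserves locality, Lemma 2.1 then applies for one sufficiently small $\varepsilon$.

First correct the norm of each proper auxiliary line by changing $y$ by $O(\varepsilon^2)$ at its entry of length $0$. Let $\xi_s$ be the error in the squared norm of principal row $s$ minus the error for principal column $s$. The principal entries of length at most $1$ cancel in this difference, so $\xi_s=O(\varepsilon^4)$. Also $\sum_s\xi_s=0$.

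Choose positive numbers $\mu_s=O(\varepsilon^4)$ with $\xi_s+\mu_s-\mu_{s-1}=0$, and increase $A_{s,s+1}^2$ by $\mu_s$. This changes $y$ by $O(\varepsilon)$ and makes $B$ connected. Row $s$ and column $s$ now have the same error $O(\varepsilon^2)$, which we remove by adjusting $A_{ss}$. □

For an independent set $I$ of $\Gamma$, let $S(I)\subseteq E$ consist of $I$ and, for each vertex adjacent to $I$, its edge to $I$ of highest priority.

For a choice $p$ of signs on the entries of length $0$, let $h(p)\in\mathbb R^E$ have these signs at those entries, the corresponding leading terms at the products of length $0$, and zeros elsewhere. Write $h(p)=\sum_s h_s(p)$, where $h_s(p)$ is the part at position $s$. It depends only on the signs at that position.

We say that a finite family of vectors *surrounds* a coordinate $f$ if its sum is zero and its span contains $\mathbf e_f$.

**Lemma 2.3** *Let $I$ be independent in $\Gamma$.*

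(a) *For all $z\in\mathbb R^{S(I)}$ and all $p$, we have $z+h(p)\in Z$.*

(b) *Let $F$ be a set of far pairs at mutual distances at least $3$. There is an independent set $I'$ such that $S(I')$ contains $F$ and all members of $S(I)$ at distance at least $3$ from $F$. Every element of $I'\setminus I$ is a vertex of a member of $F$.*

(c) *Every near pair $f$ is surrounded by a family $\Omega_f$ of at most $64$ vectors, not depending on $I$. These vectors are supported on near pairs whose positions are within $5$ of those of $f$. If $f$ has length $0$ and position $s$, then $\Omega_f$ consists of the vectors $h_s(p)$. If $f$ has positive length and $I$ has no entry of length at most $3$, then for each $\omega\in\Omega_f$ there is $p$ with*
$$z+h(p)+\Lambda\omega\in Z\qquad\text{for all }z\in\mathbb R^{S(I)},\ \Lambda>0 .$$

*Proof* (a) As $Z$ is closed, we may assume $z_u\ne0$ for $u\in I$. Put $y_u=z_u$ on $I$. If $e=uv\in S(I)$ with $u\in I$, put $y_v=\varepsilon^{\eta_e}z_e/z_u$. Use $p$ at length $0$, and zero at all other entries. By (2), the edge $e$ tends to $z_e$, while the other edges from $v$ to $I$ tend to zero. An edge with no end in $I$ tends to zero because the sum of two priorities exceeds every priority.

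(b) For each $f\in F$, remove from $I$ all vertices within distance $1$ of $f$, and then insert one vertex of $f$. The assertions follow because membership of a pair in $S(I)$ depends only on the part of $I$ within distance $1$ of that pair.

(c) For $f$ of positive length, we add a few nonzero entries to the family in (a). Under the hypothesis on $I$, that family vanishes at the entries of lengths $1$ and $2$.

If $f$ has length $1$, take an entry of length $1$ which is $f$ itself or a factor of a leading term of $f$. Give it the value $\pm\Lambda$. If $f$ has length $2$ or $3$, give both factors of its leading term the values $\pm\Lambda^{1/2}\varepsilon^{1/30}$. In either case, whenever a principal entry of length $1$ is used, give its transpose the same absolute value.

The limit changes by $\Lambda\omega$ for a vector $\omega$ depending only on signs. In the first case $\omega$ is supported on pairs of length $1$, since an entry and its transpose share no line. In the second case it is supported on products of lengths $2$ and $3$.

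At most six signs, including those from $p$, affect $\omega$. Let them vary independently to obtain $\Omega_f$. The coordinates of $\omega$ are multilinear polynomials in the signs, without constant terms, and the coordinate $f$ is nonzero. Different coordinates have no monomial in common, so the nonzero ones are linearly independent. Hence $\Omega_f$ surrounds $f$. The same reasoning applies to $h_s(p)$. □

## 3 Realizing All Sign Sequences

**Lemma 3.1** *For each $M\ge1$ there is a Toeplitz matrix $T=(T_{ij})_{0\le i,j\le2M}$ such that every sign sequence is that of some $Tz$, where $z$ has exactly one nonzero coordinate of odd index.*

*Proof* Take $T_{ij}=(-1)^{\max(j-i,0)}\theta^{(j-i)^2}$ with $\theta>0$ small. Given $\sigma$, suppose that $r:\{0,\dots,2M\}\to\{0,\dots,2M\}$ is nondecreasing and satisfies
$$r(i)=r(i+1)\ \Longrightarrow\ \sigma_i\sigma_{i+1}=\begin{cases}-1&\text{if }r(i)>i,\\+1&\text{if }r(i)\le i.\end{cases}\tag{3}$$

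For $j$ in the image of $r$, put $z_j=\pm\theta^{\gamma_j-j^2}$, and put $z_j=0$ otherwise. Choose the $\gamma_j$ so that successive functions $i\mapsto\gamma_j-2ji$ cross at the half-integers where $r$ jumps. For small $\theta$, the term $j=r(i)$ then dominates $(Tz)_i$. By (3), the signs of the $z_j$ can be chosen to give $\sigma$.

It remains to find such an $r$ with at most one odd value. Let $i_0$ be the first index minimizing $S_i=\sum_{j<i}\sigma_j\sigma_{j+1}$. Put $D_i=S_i-S_{i_0}$, and let $\delta\in\{0,1\}$ be the parity of $i_0$. Define
$$r(i)=\begin{cases}i+D_i-\delta&(i<i_0),\\ \max(i_0,\ i-D_i-\delta)&(i\ge i_0).\end{cases}$$
Both $i+D_i-\delta$ and $i-D_i-\delta$ are even, increase in steps of $0$ or $2$, and equal $i_0-\delta$ at $i_0$. Thus $r$ is nondecreasing, has values in $[0,2M]$, and has no odd value except possibly $i_0$.

Suppose $r(i)=r(i+1)$ with $i<i_0$. Then $\sigma_i\sigma_{i+1}=-1$. Moreover, either $D_i\ge2$, or $i=i_0-1$ and $\delta=0$, so $r(i)>i$. For $i\ge i_0$ we have $r(i)\le i$, and $\sigma_i\sigma_{i+1}=-1$ forces $r(i+1)>r(i)$. This proves (3). If no odd coordinate is used, perturb one. □

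We write $T_M(u,g)$ for $Tz$, where $u\in\mathbb R^{M+1}$ and $g\in\mathbb R^M$ are the even and odd coordinates of $z$.

The next lemma applies $T_M$ to forms that are local at different lines, using free entries to carry their values. It reduces any demand on these forms to a demand concerning one of them.

**Lemma 3.2** *For every $C_0$ there are $c_1,C_1>0$ such that the following holds for large $n$ and $n^{3/4}\le\kappa\le c_1n$.*

*Let $g=(g_1,\dots,g_M)$ be local forms, each assigned to a line at which it is local, with at most $\kappa$ forms per line. Suppose that together they involve at most $\kappa$ free entries of each line. For each $f\le M$, let $\Omega_f$ be a family of at most $64$ vectors in $\mathbb R^M$ surrounding $f$. Suppose that each family uses at most $C_0$ coordinates, and each coordinate is used by at most $C_0$ families.*

*Then there are a set $W$ of further free entries, at most $C_1\kappa$ in each line, and $M+|W|$ local forms in $g$ and $W$ with the following property. Each sign sequence determines an index $f$, members $\omega_j\in\Omega_j$ for all $j$, and an open cone $K\subseteq\mathbb R^M$ such that:*

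(i) *$\omega_f+\sum_j\lambda_j\omega_j\in K$ whenever all $\lambda_j\ge0$;*

(ii) *if $g\in K$, some values of the entries in $W$ realize the sign sequence.*

*Proof* Introduce variables $u\in\mathbb R^{M+1}$, and one variable $v_{\omega\omega'}$ for each two members of each family. We first treat the forms
$$v_{\omega\omega'}\quad\text{and}\quad T_M\Bigl(u,\ g-\sum v_{\omega\omega'}(\omega-\omega')\Bigr),\tag{4}$$
and afterwards make them local.

Given signs for (4), let $K$ be the set of $g$ for which some $u,v$ realize them. It is an open cone. By Lemma 3.1, with $v$ small, it contains one of $\pm\mathbf e_f$ for some $f$.

The prescribed sign of $v_{\omega\omega'}$ selects one of $\pm(\omega-\omega')$, and adding nonnegative multiples of that vector preserves $K$. This defines a tournament on each $\Omega_j$. Every tournament has a vertex from which all others can be reached. So there is $\omega_j\in\Omega_j$ such that nonnegative multiples of all the vectors $\omega_j-\omega$, $\omega\in\Omega_j$, may be added. Their average is $\omega_j$, so nonnegative multiples of $\omega_j$ may be added too.

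Since $\Omega_f$ surrounds $f$, the vector $\pm\mathbf e_f\in K$ is a positive combination $\sum a_\omega\omega$ of its members. Adding $\sum a_\omega(\omega_f-\omega)$ shows that $\omega_f\in K$. This proves (i).

Next, (4) is computed by an acyclic circuit with $O(M)$ wires, whose gates are linear maps with $O(M^{1/3})$ inputs and outputs. Indeed, multiplication by $T$ amounts to multiplication by a fixed polynomial of degree at most $4M$. Write exponents in base $L=\lceil(4M+1)^{1/3}\rceil$ to obtain polynomials in three variables. Evaluate on a grid of side $2L$, one variable at a time. Then multiply by constants, interpolate one variable at a time, and collect equal exponents.

We have $M\le3n\kappa$ and $M^{1/3}=O(n^{2/3})$. Thus the gates can be placed at principal lines with $O(\kappa)$ wire ends at each line. Represent $u,v$ by unused free entries, $O(\kappa)$ in each line.

Regard the free entries as the edges of a bipartite graph on the lines. Along an edge, the position can change by any element of an arc of $\mathbb Z_n$ of size $n/2-O(1)$. Every residue is a sum of three elements of this arc in at least a constant times $n^2$ ways. Hence any two lines are joined by at least a constant times $n^{j-1}$ paths of length $j$ with principal interior, where $j$ is $3$ or $4$. If the ends coincide, we use cycles.

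Route the wires one after another along such paths. Avoid entries already in use, and avoid interior lines that are already interior to $C'\kappa$ paths. There are $O(n/C')$ such lines, and each line has $O(C'\kappa)$ entries in use. So only
$$O(n^{j-1}/C')+O(C'\kappa n^{j-2})$$
paths are excluded. The routing succeeds if $C'$ is large and then $c_1$ is small.

Let $W$ consist of $u$, $v$ and the entries on the paths. For each path entry, take as a form that entry minus its predecessor. The predecessor of a first entry is the circuit input or gate output that it carries. Here gate outputs are written in terms of the last entries of the incoming paths, so all these forms are local. Add the forms $v_{\omega\omega'}$ and the $2M+1$ final outputs. The total is $M+|W|$.

When the path forms vanish, the other forms equal (4). The path forms are unitriangular in the path entries, so they can be given arbitrarily small values of any signs. This proves (ii). □

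## 4 The Lower Bound

We construct the forms required by Lemma 2.2. Most coordinates are handled within their own line by Lemma 3.1, and the remainder by Lemma 3.2.

The families in Lemma 2.3(c) satisfy the support conditions of Lemma 3.2 with an absolute $C_0$. Take the corresponding $c_1,C_1$, and fix an integer $\ell\ge3C_1+5$.

**Lemma 4.1** *For large $q$, the cells of a $q\times q$ array can be marked by elements of $\{\pm1\}^\ell$ with the following property. Whatever mark is requested for each row, one can choose a cell with that mark in every row, using each column at most twice.*

*Proof* Mark the cells independently and uniformly. By Hall's theorem, failure means that for some $j$ rows and some requests, all suitable cells lie in fewer than $j/2$ columns. This has probability at most $\sum_{j\ge1}\bigl(q^22^\ell(1-2^{-\ell})^{q/2}\bigr)^j$, which tends to zero. □

Fix such an odd $q\ge1/c_1$, and put $c=1/(100q)$. Let $|k-d/2|\le cd$, and let $n$ be the largest odd multiple of $5q$ not exceeding $\min(k,d-k)$. Put $\beta=n/(20q)$. For large $d$,
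$$\alpha\le2cd+20q+1\le\beta .$$
All asymptotic estimates below are for fixed $q$ and $n\to\infty$.

**Layers.** For $4\le j\le n/4-1$, *layer* $j$ consists of the entries of length $j$ and the products of lengths $2j$ and $2j+1$, all between principal lines.

Let $v$ be an entry of displacement $-j$ in this layer. Its *main line* is its column if $j\equiv2\pmod5$, and its row otherwise. Its other line is its *cross line*. Four products of the layer are edges of $\Gamma$ at $v$. Two of them contain the main line. Call these $e(v)$ and $e'(v)$, of lengths $2j$ and $2j+1$, and let $u(v)$ be the other end of $e(v)$.

The main line *owns* $v$, $e(v)$ and $e'(v)$. The cross line owns $u(v)$ and the other two products. Thus every pair in a layer contains its owner, and each principal line owns three pairs per layer.

Give $e(v)$ the highest priority among the edges at $v$, and $e'(v)$ the second highest. This is consistent, because each edge has only one end of negative displacement. Let $I_0$ consist of the free entries and the principal entries of displacement at least $4$. It is independent. The members of $S(I_0)$ in the layers are the pairs $u(v)$ and $e(v)$, one per line and layer.

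**Boxes.** Cut $\mathbb Z_n$ into intervals of length $5q$, and split each interval by residues modulo $5$. A set of rows and a set of columns obtained in this way form a $q\times q$ array. Call it a *box* if all its entries have negative displacement and belong to layers $j\equiv0$, or all to layers $j\equiv2\pmod5$.

A principal line is a main line of between $\beta-O(1)$ and $\beta$ boxes, and a cross line of at most $\beta$ boxes. Mark each box as in Lemma 4.1, with its main lines as rows.

To *flip* an entry $v$ of a box, remove $u(v)$ from $I_0$. Within the layers, this removes $u(v)$ and $e(v)$ from $S(I_0)$, inserts $e'(v)$, and changes nothing else. Flips do not interfere with one another, since no two layers containing boxes are consecutive.

**Bundles and coordinates.** We partition the pairs in the layers into *bundles*, each with a single owner. On each bundle we choose a basis of linear forms, called its *coordinates*. Each coordinate has one of four types.

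- For a main line of a box, its $q$ pairs $e'(v)$ form a bundle. The $\ell$ components of $\sum_v z_{e'(v)}\operatorname{mark}(v)$ are *signed* coordinates. They are independent because every mark occurs on the line. Complete them by $q-\ell$ *extra* coordinates.
- For a main line of a box, its $q$ pairs $e(v)$ form a bundle. So do the $q$ pairs $u(v)$ for a cross line. On each, take $q-2$ *base* coordinates whose coefficient matrix has all maximal minors nonzero. Complete them by two *residual* coordinates.
- Every other pair is a bundle by itself. Its value is a base coordinate if the pair lies in $S(I_0)$, and an extra coordinate otherwise.

Flipping the entries supplied by Lemma 4.1 gives the following property.

(P) *For any prescribed signs of the signed coordinates, there is $I_1\subseteq I_0$, containing the free entries, such that in each bundle the pairs in $S(I_1)$ suffice to give the base coordinates arbitrary values and the signed coordinates their prescribed signs.*

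The pairs of one bundle lie in distinct layers congruent modulo $5$, so their mutual distances are at least $3$. Two bundles *conflict* if they are within distance $2$. Let $\Delta=\Delta(q)$ bound the number of bundles within distance $2$ of any bundle or far pair.

Label the bundles by $1,\dots,Q$, where $Q=\lceil\sqrt n\rceil$. A *class* consists of the bundles with a given owner and a given label. Put $m_0=\lceil40\Delta\log n\rceil$.

**Lemma 4.2** *The labels can be chosen so that the following holds. For every set $\mathcal A$ of classes and every $\mathcal H\subseteq\mathcal A$ whose members have distinct owners, at most $m_0|\mathcal A|$ conflicts join a bundle in $\mathcal H$ to a bundle in $\mathcal A$.*

*Proof* Choose the labels independently and uniformly. Specify $\mathcal A$ and $\mathcal H$ by owners and labels, with $|\mathcal A|=s$. There are at most $(4nQ)^s$ choices. Each line owns at most $n$ bundles, so the expected number of relevant ordered conflicts is at most $sn\Delta/Q^2\le s\Delta$.

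Partition all ordered conflicts into at most $4\Delta$ matchings. Within a matching the indicators are independent. By Chernoff's bound, their sum exceeds $10s\log n$ with probability at most $n^{-10s}$, for large $n$. A union bound finishes the proof. □

Each class has at most $m_0$ internal conflicts. Discard the bundles involved in them, together with their coordinates. A line loses $O(m_0Q)=o(n)$ pairs in this way. From now on, the value of every non-free pair outside the remaining bundles is a residual coordinate. This includes all near pairs.

Put $m=4qm_0$. For each class and each of the types base, extra and signed, reserve $m$ free entries in the owner's line, and call them *spare*. Taking $3mQ$ displacements for the rows and $3mQ$ others for the columns uses $o(n)$ entries of each line.

If $y$ lists the coordinates of that type in that class and $x$ lists the spare entries, replace $y$ by
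$$y+Hx,\tag{5}$$
where any $m$ or fewer rows of $H$ are independent. These new coordinates keep their types, and the spare entries become residual coordinates. The coordinates of the four types now form a basis of the linear forms on the non-free pairs and the spare entries.

**The forms.** Let $g$ list the residual coordinates. Assign those from bundles and spare entries to their owners. Assign any other pair to one of its proper lines, principal if possible. A line receives at most $4\beta+\alpha+o(n)\le6\beta$ of them.

Use the families $\Omega_f$ of Lemma 2.3(c) for near pairs, and $\{\pm\mathbf e_f\}$ for the other residual coordinates. Lemma 3.2, with $\kappa=6\beta$, gives a set $W$ and a first collection of forms.

Consider the principal free entries that are neither spare nor in $W$. A balanced orientation of the graph they form distributes them so that each principal line receives at least $n/4-3C_1\beta-o(n)$. Count these as further base coordinates. Each principal line then has
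$$\begin{aligned}&\text{at least }\ n/2-(3C_1+4)\beta-o(n)&&\text{base coordinates,}\\&\text{at most }\ n/2-\ell\beta+o(n)&&\text{extra coordinates.}\end{aligned}$$
By the choice of $\ell$, the base coordinates are more numerous.

If a line has $M'$ extra coordinates, apply $T_{M'}$ to $M'+1$ of its base coordinates and to its extra coordinates. Take the outputs as forms. Also take each unused base coordinate, each signed coordinate and each remaining free entry outside $W$ and the spare entries as a form. We call this second collection the *main forms*. The two collections together consist of exactly $|E|$ local forms.

**Theorem 4.3** *These forms realize all sign sequences on $Z$. Hence $\operatorname{VCdim}(\mathcal C_k^d)\ge d(d+3)/2$ for large $d$ and $|k-d/2|\le cd$.*

*Proof* Fix a sign sequence. Lemma 3.2 supplies $f$, the vectors $\omega_j$ and the cone $K$. Property (P) supplies $I_1$. In each principal line, Lemma 3.1 supplies target values for the base and extra coordinates, with just one nonzero extra coordinate. Call the class of that coordinate *active*.

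If $f$ is a near pair, let $R$ be empty. Otherwise let $\zeta$ be the vector whose residual coordinates are $\omega_f=\pm\mathbf e_f$ and whose other coordinates vanish. Apart from spare entries, $\zeta$ is supported on one class, one bundle, or one far pair outside the bundles. Let $R$ be that class, bundle or pair.

*Step 1: choosing a support.* Form a multigraph on the classes whose edges are the conflicts with an end in an active class. By Lemma 4.2, every subgraph has a vertex of degree at most $2m_0$. So the edges can be oriented with out-degrees at most $2m_0$.

For each edge, *drop* the conflicting bundle at its tail. Then restore the bundles in $R$, and drop all other bundles within distance $2$ of $R$. This drops at most $2m_0$ further bundles per class. When $R$ is a class, the bound follows from Lemma 4.2 with $|\mathcal A|=2$, and otherwise from the definition of $\Delta$. In each class, therefore, at most $m$ coordinates belong to dropped bundles.

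Let $F$ consist of the pairs in $R$ and in the undropped bundles of the active classes. They have mutual distances at least $3$. Every undropped bundle outside $F$ is at distance at least $3$ from $F$. Apply Lemma 2.3(b) to $I_1$ and $F$, and put $S=S(I')$. Then $S$ contains $F$, all free entries, and the members of $S(I_1)$ in every undropped bundle.

*Step 2: the main forms.* Set the dropped bundles to zero. For each class and each of the types base and extra, choose $x$ in (5) to give the dropped coordinates their targets. Then use the undropped bundles to meet the remaining targets.

For base coordinates this is possible by (P). For extra coordinates in an active class it is possible because the undropped bundles lie entirely in $S$. In the other classes all extra targets are zero. The signed coordinates can be kept at zero throughout, and the free entries serving directly as coordinates or forms can be set at will. We obtain $z_1\in\mathbb R^S$ at which all main forms except the signed coordinates have the required signs.

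By (P), some $z_2\in\mathbb R^S$ gives the required signs to the signed coordinates of the undropped bundles. Small values of the spare entries do the same for the dropped ones. For small $\theta>0$, all main forms have the required signs at $z=z_1+\theta z_2$.

*Step 3: the residual coordinates.* The main forms vanish on $\zeta$ and do not involve near pairs. Take $\Lambda$ large, and distinguish three cases.

1. If $f$ is not a near pair, use $z+\Lambda\zeta+h(p)$ with any $p$. It lies in $Z$ by Lemma 2.3(a), and $g/\Lambda\to\omega_f$.
2. If $f$ is a near pair of positive length, use $z+h(p)+\Lambda\omega_f$, with $p$ as in Lemma 2.3(c). Here $F$ lies in the layers, so $I'$ has no entry of length at most $3$. The vector lies in $Z$, and again $g/\Lambda\to\omega_f$.
3. If $f$ has length $0$, choose a pair $f_s$ of length $0$ at every position $s$, one of them being $f$. Choose $p$ with $h_s(p)=\omega_{f_s}$ for all $s$, and use $z/\Lambda+h(p)\in Z$. Then $g\to\sum_s\omega_{f_s}$.

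In each case the main forms keep their signs, and $g\in K$ for large $\Lambda$ by Lemma 3.2(i). Finally, choose the entries in $W$ by Lemma 3.2(ii). They belong to $S$, so the vector stays in $Z$, and they do not occur in the main forms. All signs are now as prescribed. The bound on the VC dimension follows from Lemma 2.2. □

## 5 The Upper Bound

The following bound is a consequence of [1]. For completeness we give the standard linearization argument (cf. [10]).

**Theorem 5.1** *For every $d\ge1$, the class $\bigcup_{k<d}\mathcal C_k^d$ has VC dimension at most $d(d+3)/2$.*

*Proof* Every band has the form $\{\varphi\le0\}$, where $\varphi$ is a quadratic polynomial whose quadratic part has trace $1$. These polynomials form an affine space of dimension $d(d+3)/2$.

On any larger number of points $x_i$, they all satisfy a common nontrivial relation $\sum\lambda_i\varphi(x_i)=\mu$. After changing signs, either $\mu<0$, or $\mu=0$ and some $\lambda_i>0$. In both cases no band contains exactly those $x_i$ with $\lambda_i\le0$. □

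Theorems 4.3 and 5.1 together prove Theorem 1.3.

## 6 Discussion and Future Work

If $d\to\infty$ and $k/d\to1/2+\delta$ with $|\delta|<c$, Theorem 1.3 gives
$$\frac{\operatorname{VCdim}(\mathcal C_k^d)}{(k+1)(d-k+1)}\longrightarrow\frac{2}{1-4\delta^2}.$$
So even when $k$ and $d-k$ are both large, the lower constant in (1) cannot be raised above $2$, and the upper constant cannot be lowered to $2$. In particular, the two constants cannot be made to meet.

In [2], the order of growth in (1) is proposed as a guide to structural risk minimization for PCA. Within our range, however, the exact VC dimension does not distinguish between the values of $k$. Each such class already has the VC dimension of the union over all $k$.

Our constant $c$ is very small, and we have not tried to optimize it. The upper bound in (1) shows that the equality in Theorem 1.3 fails for $|k-d/2|\ge0.44d$ and large $d$. The true width of the range remains open, as does the exact value outside it. Since $\operatorname{VCdim}(\mathcal C_0^1)=2$ and $\operatorname{VCdim}(\mathcal C_1^2)=5$, one may also ask whether some $k$ attains $d(d+3)/2$ in every dimension $d$.
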